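\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sdp}{\mathsf{SDP}}
\newcommand{\gw}{\mathsf{GW}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Sharp size generalization for the Goemans--Williamson relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Size generalization} asks whether an algorithm's behavior on a large instance can be read off a small random subinstance. For the Goemans--Williamson (GW) relaxation of max-cut, Chatziafratis, Karmarkar, Li and Vitercik bounded the error made by sampling $t$ of the $n$ vertices, but their bound can require $t$ close to $n$. We prove a non-asymptotic bound that is at least as strong on every weighted graph and is at most $1/(2\sqrt t)$ for weights in $[0,1]$. Over real weights it is asymptotically attained for every value of its parameters. We also determine the worst-case expected error for weights in $[0,1]$, including the leading constant: it is $(1/4+o(1))/\sqrt t$, and Erd\H{o}s--R\'enyi graphs are asymptotically the worst instances at each edge density. Finally, we show that the cut returned by GW cannot be predicted to small additive error from $o(n)$ sampled vertices, whereas a regularized version keeps the ratio $0.878$ and can be predicted from a sample whose size does not depend on $n$.
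\end{abstract}

\section{Introduction}\label{sec:intro}

Max-cut has many approximation algorithms and heuristics, and they differ widely in cost. Data-driven algorithm selection \cite{GR} chooses among them by trying each one on training instances. This is expensive when a candidate is the GW algorithm \cite{GW}, which solves a semidefinite program (SDP) and rounds the solution with a random hyperplane.

Chatziafratis, Karmarkar, Li and Vitercik \cite{CKLV} introduced size generalization to justify running such trials on subsamples. Let $G$ be a graph with $n$ vertices, total edge weight $W$ and SDP value $\sdp(G)$. Let $S$ contain each vertex independently with probability $t/n$, and define the \emph{bias}
\[
B_t(G)=\frac1{t^2}\,\E[\sdp(G[S])]-\frac1{n^2}\,\sdp(G).
\]
Their main theorem on the relaxation \cite[Section 3.1]{CKLV} states that
\begin{equation}\label{eq:old}
|B_t(G)|\le\frac{n-t}{n^2t}\Big(\sdp(G)-\frac W2\Big).
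\end{equation}
This holds for every graph. However, if $\sdp(G)-W/2=\Omega(n^2)$, it gives error $\epsilon$ only when the sample keeps a $1-O(\epsilon)$ fraction of the vertices. Their resulting estimate of the rounded cut also carries a multiplicative uncertainty of $0.878$.

\begin{question}\label{q}
Exactly how large can $B_t(G)$ be? Can a small sample predict the value of the rounded cut with only additive error?
\end{question}

\subsection{Our contributions}

\paragraph{The SDP value.} Section~\ref{sec:sdp} answers the first part of Question~\ref{q}. Theorem~\ref{thm:main} strengthens \eqref{eq:old} for all graphs and all $t$, using one further statistic: the sum of the Euclidean norms of the rows of the adjacency matrix. The bound has no logarithms or unspecified constants. For weights in $[0,1]$, Theorems~\ref{thm:dense} and~\ref{thm:tight} give
\begin{equation}\label{eq:quarter}
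\sup_G B_t(G)=\frac{1+o(1)}{4\sqrt t}\qquad(t\to\infty),
\end{equation}
where the supremum is over graphs with any number $n>t$ of vertices.

The difficulty is that the optimal vectors are chosen after the sample is seen, and their dimension is unbounded. We handle both issues with an exact decomposition (Lemma~\ref{lem:decomp}). However the vectors are chosen, their rescaled average Gram matrix is that of unit vectors displaced along mutually orthogonal directions.

\paragraph{The rounded cut.} Section~\ref{sec:gw} answers the second part. The answer is negative for GW itself (Lemma~\ref{lem:impossible}). It becomes positive once a small quadratic term is added to the SDP (Theorem~\ref{thm:gw}).

\subsection{Additional related work}

Barak, Hardt, Holenstein and Steurer \cite{BHHS} showed that $\mathrm{poly}(1/\epsilon)\,n/\Delta$ vertices preserve the value of basic SDPs when all degrees are $\Theta(\Delta)$. For the \emph{integer} max-cut value, the $O(\epsilon^{-4})$ sample bound of \cite{RV,MS} was recently improved to the optimal $O(\epsilon^{-2})$ by Bender and Krauthgamer \cite{BK} and by Bei and Wu \cite{BW}. Our row-norm statistic already appears in \cite{RV,BK}.

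The results of \cite{BW} also cover vector variables. For unit vectors in $\mathbb R^D$ and weights in $[0,1]$, their Theorem~2 gives bias $O(\sqrt{D/t})$. Restricting the SDP to dimension $D$ loses an $O(1/D)$ fraction of its value \cite{BOV}, so a direct application yields $B_t(G)=O(t^{-1/3})$. Both recent papers use symmetrization and contraction and are tight up to constant factors for their problems. Our argument uses neither tool, and it identifies the constants for the SDP.

The form of Lemma~\ref{lem:decomp} was suggested by variational formulas for spectral edges in free probability \cite{Lehner,BBvH}, although its proof is elementary. Our lower bounds build SDP solutions from eigenvectors near the spectral edge, following Montanari and Sen \cite{MoS}. Obtaining stability from strongly convex regularization is a standard idea in learning theory \cite{BE}.

\subsection{General notation}

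Graphs $G=([n],E,w)$ have no loops, and $A$ is the weighted adjacency matrix. Weights are arbitrary reals unless stated otherwise. Throughout, $0<t<n$,
\[
p=t/n,\qquad \kappa=\sqrt{(1-p)/p}=\sqrt{(n-t)/t},
\]
and $\delta_i$ is the indicator of $i\in S$. We write $J$ for the all-ones matrix, $M_S$ for a principal submatrix, $M_i$ for a row, and $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms. A matrix $X$ is \emph{feasible} if $X\succeq0$ and its diagonal entries are $1$. Equivalently, it is a Gram matrix of unit vectors. For symmetric $M$ with zero diagonal, let $\phi(M)=\max_X\ip MX\ge0$ over feasible $X$. Then
\[
\sdp(G)=\max_X\sum_{ij\in E}w_{ij}\frac{1-X_{ij}}2=\frac W2+\frac{\phi(-A)}4 .
\]
Each edge survives with probability $p^2$, so
\begin{equation}\label{eq:reduce}
4n^2B_t(G)=p^{-2}\,\E\,\phi(-A_S)-\phi(-A).
\end{equation}

\section{Size generalization for the SDP value}\label{sec:sdp}

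Section~\ref{sec:general} treats arbitrary graphs, Section~\ref{sec:dense} refines the bound for dense graphs, and Section~\ref{sec:tight} shows that both results are tight. Complete proofs are in Appendix~\ref{app}.

\subsection{Arbitrary graphs}\label{sec:general}

We begin with the decomposition. The extra vector $v_0$ is needed only in Section~\ref{sec:dense}.

\begin{lemma}\label{lem:decomp}
Let $v_0(S)$ and $v_i(S)$, $i\in S$, be unit vectors depending arbitrarily on $S$. Put $x_0=v_0(S)$, $x_i=v_i(S)/p$ for $i\in S$, and $x_i=0$ for $i\in[n]\setminus S$. In some Euclidean space there are orthonormal vectors $e_0,\dots,e_n$ and unit vectors $u_1,\dots,u_n$, with $u_i\perp e_i$, such that
\[
z_0=e_0,\qquad z_i=u_i+\kappa e_i\quad(i\in[n])
\]
satisfy $\ip{z_i}{z_j}=\E\ip{x_i}{x_j}$ for all $0\le i,j\le n$.
\end{lemma}

\begin{proof}[Proof sketch]
We average out one indicator at a time. The two conditional configurations are rotated so that the directions $e_j$ built so far coincide, and are then placed in a weighted direct sum. The old directions lie in one diagonal subspace of the sum. The new direction is chosen in its orthogonal complement.
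\end{proof}

The $u_i$ are a feasible solution for the whole graph, and orthogonality controls the effect of the $e_i$. This gives our main result.

\begin{theorem}\label{thm:main}
For any weighted graph $G$, let
\[
\Gamma=\sdp(G)-\frac W2,\qquad R=\frac14\sum_{i=1}^n\Big(\sum_{j}w_{ij}^2\Big)^{1/2}.
\]
Then
\begin{equation}\label{eq:main}
0\le n^2B_t(G)\le\min_{0\le\alpha\le\kappa}\big\{(\kappa-\alpha)^2\Gamma+2\alpha R\big\}
=\begin{cases}\kappa^2\Gamma&\text{if }\kappa\Gamma\le R,\\[2pt]
2\kappa R-R^2/\Gamma&\text{if }\kappa\Gamma>R.\end{cases}
\end{equation}
In particular, $n^2B_t(G)\le2\kappa R$.
\end{theorem}

\begin{proof}[Proof sketch]
Apply Lemma~\ref{lem:decomp} to optimal solutions of the samples. The vectors $z_i-\alpha e_i$ have a common length, so after scaling they are feasible for $G$. Cauchy--Schwarz bounds the remaining cross term row by row.
\end{proof}

The choice $\alpha=0$ is exactly \eqref{eq:old}. Theorem~\ref{thm:main} is strictly stronger as soon as $\kappa\Gamma>R$, and from there on it grows linearly in $\kappa$ rather than quadratically. This removes the dependence on $n$.

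\begin{corollary}\label{cor}
Suppose that the weights lie in $[0,1]$, with average degree $\bar d=2W/n>0$. Then
\[
0\le B_t(G)\le\frac12\sqrt{\frac1t-\frac1n},\qquad
1\le\frac{\E[\sdp(G[S])]}{p^2\,\sdp(G)}\le1+\frac2{\sqrt{p\bar d}}.
\]
Moreover, for $0<\epsilon\le1$, with probability at least $1-3e^{-\epsilon^2t/20}$,
\[
\big|t^{-2}\sdp(G[S])-n^{-2}\sdp(G)\big|\le\epsilon+\frac1{2\sqrt t}.
\]
\end{corollary}

Thus $t\ge4n/(\epsilon^2\bar d)$ gives relative bias at most $\epsilon$, with no regularity assumption. For comparison, the single-sample bound for unweighted graphs in \cite{CKLV} adds a term of order $n^{3/2}/t^2$ to \eqref{eq:old}.

\subsection{Dense graphs}\label{sec:dense}

In a dense graph, much of $R$ comes from the mean edge weight. The next theorem shows that the mean does not contribute to the leading term of the bias.

\begin{theorem}\label{thm:dense}
There is an absolute constant $C$ such that, for every graph with weights in $[0,1]$ and density $\rho=2W/n^2$, and every $1\le t<n$,
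\[
B_t(G)\le\frac{\sqrt{\rho(1-\rho)}}{2\sqrt t}+Ct^{-11/20}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Let $v_0(S)$ be the direction of $T=\sum_{i\in S}v_i(S)$. If $\|T\|$ is concentrated, then $\sum_{i\ge1}z_i$ is close to a multiple of $e_0$, which is orthogonal to $e_1,\dots,e_n$. We may then replace $A$ by $A-\rho J$ in the cross term. A variance estimate shows that concentration holds after a suitable shift of all weights by $O(t^{-11/20})$.
\end{proof}

\subsection{Tightness}\label{sec:tight}

\begin{theorem}\label{thm:tight}
\textup{(a)} Fix $\rho\in(0,1)$, and let $G$ be an Erd\H{o}s--R\'enyi graph $G(n,\rho)$. If $t\to\infty$ and $t/n\to0$, then
\[
\E_G\,B_t(G)=(1+o(1))\frac{\sqrt{\rho(1-\rho)}}{2\sqrt t}.
\]
\textup{(b)} Fix $p\in(0,1)$ and $r>0$. There are graphs with real weights and $n\to\infty$ for which $R/\Gamma\to r$ and the ratio of $n^2B_{pn}(G)$ to the upper bound in \eqref{eq:main} tends to $1$.
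\end{theorem}

\begin{proof}[Proof sketch]
Part (a) uses the edge of the semicircle law. In part (b) the weights come from a random orthogonal projection, and the two cases of \eqref{eq:main} match the two forms of the edge of Wachter's law.
\end{proof}

Theorem~\ref{thm:dense} and part (a) with $\rho=1/2$ prove \eqref{eq:quarter}. The worst-case bias therefore reaches $\epsilon$ at $t=(1+o(1))/(16\epsilon^2)$. In part (a) we have $\E_G[2\kappa R]/n^2\le\sqrt\rho/(2\sqrt t)$. Taking $\rho$ small shows that the constant $2$ in $2\kappa R$ is optimal even for unweighted graphs. Part (b), which uses weights of both signs, shows that the entire function in \eqref{eq:main} is optimal.

\section{Size generalization for the rounded cut}\label{sec:gw}

In this section weights are nonnegative. Hyperplane rounding of a feasible $X$ produces a cut of expected weight $\sum_{ij\in E}w_{ij}\arccos(X_{ij})/\pi$, and $\arccos(x)/\pi\ge0.87856\,(1-x)/2$ on $[-1,1]$ \cite{GW}. It was shown in \cite{CKLV} that two optimal solutions for one graph can have rounded values $\Omega(n)$ apart. The following obstruction has order $n^2$ and applies whichever optimum the solver returns.

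\begin{lemma}\label{lem:impossible}
For $n=6m+3$ there are two unweighted graphs on $[n]$ whose expected GW cut weights are $9m^2+6m$ and $8m^2+6m$, and whose subgraphs induced by $S$ coincide with probability at least $1-3t/n$.
\end{lemma}

Hence any estimator based on $G[S]$ that has error below $m^2/2\approx n^2/72$ with probability $2/3$ on both graphs needs $t\ge n/9$. To remove this instability, fix $0<\lambda\le1/2$ and round a feasible maximizer of the concave function
\[
f_G(X)=\frac12\sum_{ij\in E}w_{ij}\big[(1-X_{ij})+\lambda(1-X_{ij}^2)\big].
\]
By strict concavity, all maximizers agree on edges of positive weight. The expected weight of the resulting cut is therefore well defined, and we denote it by $\gw_\lambda(G)$.

\begin{theorem}\label{thm:gw}
For every graph with nonnegative weights, $\gw_\lambda(G)\ge0.87856\,(1-\lambda)\,\sdp(G)$ and
\[
\Big|\frac1{t^2}\E[\gw_\lambda(G[S])]-\frac1{n^2}\gw_\lambda(G)\Big|\le\frac{W^{3/4}}{n^2}\Big(\frac{\kappa R}\lambda\Big)^{1/4}.
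\]
For weights in $[0,1]$, the right side is at most $\frac12(\lambda^2t)^{-1/8}$.
\end{theorem}

\begin{proof}[Proof sketch]
The maximizer for $G$ also solves the linear SDP given by the gradient of $f_G$. By Theorem~\ref{thm:main} for that SDP, its restriction to $S$ is nearly optimal on average. Strong concavity then places it near the maximizer for the sample.
\end{proof}

With $\lambda=1/2000$, the approximation ratio still exceeds $0.878$, and the error tends to zero with $t$, uniformly in $n$.

\section{Conclusion}

We determined the worst-case bias of the subsampled GW relaxation and showed that regularization extends size generalization to the rounded cut. We do not know whether Theorem~\ref{thm:tight}(b) holds with nonnegative weights, and we do not claim that the exponents $11/20$ and $1/8$ are optimal. It would also be interesting to find the constant corresponding to \eqref{eq:quarter} for the integer max-cut value.

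\appendix
\section{Omitted proofs}\label{app}

\subsection{Omitted proofs from Section~\ref{sec:general}}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
We prove the following by downward induction on $k=n,\dots,0$. For each $\omega\in\{0,1\}^k$, some Euclidean space contains vectors $z_0,\dots,z_n$ and an orthonormal family $e_0,e_{k+1},\dots,e_n$ such that
\begin{enumerate}
\item[(i)] $\ip{z_i}{z_j}=\E[\ip{x_i}{x_j}\mid(\delta_1,\dots,\delta_k)=\omega]$ for all $0\le i,j\le n$;
\item[(ii)] $z_0=e_0$, and $\ip{z_j}{e_j}=\kappa$ for $j>k$.
\end{enumerate}
For $k=n$, take $z_i=x_i$ and $e_0=x_0$.

Assume the claim for some $k\ge1$, and fix $\omega\in\{0,1\}^{k-1}$. Let $(z_i^0)$ and $(z_i^1)$ be the configurations for $(\omega,0)$ and $(\omega,1)$. Pad their spaces to equal dimension and apply an orthogonal map to one of them. We may then assume that they lie in one space $\mathcal H$ and have the same orthonormal family $f_0,f_{k+1},\dots,f_n$. By (i), $z_k^0=0$ and $g=pz_k^1$ is a unit vector. In $\mathcal H\oplus\mathcal H$, define
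\begin{align*}
z_i&=(\sqrt{1-p}\,z_i^0,\ \sqrt p\,z_i^1)&&(0\le i\le n),\\
e_j&=(\sqrt{1-p}\,f_j,\ \sqrt p\,f_j)&&(j=0\text{ or }j>k),\\
e_k&=(-\sqrt p\,g,\ \sqrt{1-p}\,g).
\end{align*}
Property (i) follows by averaging over $\delta_k$. The vectors $e_j$ with $j\ne k$ are orthonormal and inherit (ii). The vector $e_k$ has unit length, and
\[
\ip{e_k}{e_j}=\sqrt{p(1-p)}\,\big(-\ip g{f_j}+\ip g{f_j}\big)=0\quad(j\ne k),\qquad
\ip{z_k}{e_k}=\frac{\sqrt{p(1-p)}}p=\kappa.
\]
This completes the induction. At $k=0$ we have $\|z_i\|^2=1/p=1+\kappa^2$ for $i\in[n]$. By (ii), $u_i=z_i-\kappa e_i$ is a unit vector orthogonal to $e_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M$ be any symmetric matrix with zero diagonal. Restricting an optimizer for $M$ to $S$ gives $\E\phi(M_S)\ge p^2\phi(M)$, which proves the lower bound.

Apply Lemma~\ref{lem:decomp} to vectors $v_i(S)$ attaining $\phi(M_S)$, with any choice of $v_0(S)$. Each vector $z_i'=u_i+(\kappa-\alpha)e_i$ has squared length $1+(\kappa-\alpha)^2$. Since $z_i=z_i'+\alpha e_i$, $M_{ii}=0$, and the $e_i$ are orthogonal,
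\begin{align}
p^{-2}\E\phi(M_S)=\sum_{i,j\in[n]}M_{ij}\ip{z_i}{z_j}
&=\sum_{i,j}M_{ij}\ip{z_i'}{z_j'}+2\alpha\sum_{i,j}M_{ij}\ip{u_i}{e_j}\notag\\
&\le\big(1+(\kappa-\alpha)^2\big)\phi(M)+2\alpha\sum_{i,j}M_{ij}\ip{u_i}{e_j}.\label{eq:cross}
\end{align}
For every $n\times n$ matrix $N$, orthonormality gives
\begin{equation}\label{eq:rows}
\sum_{i,j}N_{ij}\ip{u_i}{e_j}\le\sum_i\Big\|\sum_jN_{ij}e_j\Big\|=\sum_i\|N_i\|\le\sqrt n\,\|N\|_F.
\end{equation}
Consequently,
\begin{equation}\label{eq:matrix}
p^{-2}\E\phi(M_S)-\phi(M)\le(\kappa-\alpha)^2\phi(M)+2\alpha\sum_i\|M_i\|.
\end{equation}
Take $M=-A$, so that $\phi(M)=4\Gamma$ and $\sum_i\|M_i\|=4R$, and use \eqref{eq:reduce}. The minimum is at $\alpha=0$ if $\kappa\Gamma\le R$, and at $\alpha=\kappa-R/\Gamma$ otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $R\le n\sqrt{\bar d}/4\le n^{3/2}/4$ and $\sdp(G)\ge W/2=n\bar d/4$. Substituting into $n^2B_t(G)\le2\kappa R$ gives both bounds in expectation.

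Let $F(S)=\sdp(G[S])$. An edge contributes between $0$ and $1$ to the objective, so $0\le F(S\cup i)-F(S\setminus i)\le|S\setminus i|$. The Doob martingale of $F$ has increments $(\delta_i-p)c_i$, where
\[
0\le c_i=\E[F(S\cup i)-F(S\setminus i)\mid\delta_1,\dots,\delta_{i-1}]\le|S\cap[i-1]|+t.
\]
Replace $c_i$ by zero when $|S\cap[i-1]|>2t$. This changes the martingale with probability at most $\Pr[|S|>2t]\le e^{-t/3}$. The new increments have absolute value at most $b=3t$, and their conditional variances sum to at most $v=9t^3$. Freedman's inequality \cite{Freedman} bounds the probability of a deviation of at least $x$ by $2\exp(-x^2/(2v+2bx/3))$. For $x=\epsilon t^2$, this is at most $2e^{-\epsilon^2t/20}$. Adding the bias finishes the proof.
\end{proof}

\subsection{Omitted proofs from Section~\ref{sec:dense}}

We first show that the sampled values of two nearby objectives fluctuate together.

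\begin{lemma}\label{lem:var}
Let $M,M'$ be symmetric with zero diagonals and entries in $[-1,1]$. Suppose that $|M_{ij}-M'_{ij}|\le h\le1$ for all $i,j$, and that $t\ge1$. Then
\[
\Var\big(\phi(M_S)-\phi(M'_S)\big)\le48\,t^{5/2}+540\,ht^3.
\]
\end{lemma}

\begin{proof}
Write $s=|S|$, so that $\E s^2\le2t^2$ and $\E s^3\le5t^3$. For each $S$, fix optimal vectors $v_j(S)$ for $M_S$. For $i\in[n]$, put $g_i(S)=\sum_{j\in S}M_{ij}v_j(S)$ and
\[
a_i=\|g_i(S\setminus i)\|,\qquad b_i=\|g_i(S\cup i)\|,\qquad
\Delta_i=\tfrac12\big(\phi(M_{S\cup i})-\phi(M_{S\setminus i})\big).
\]
These three quantities do not depend on $\delta_i$. Extending the optimizer on $S\setminus i$ by a unit vector in the direction of $g_i(S\setminus i)$ shows that $a_i\le\Delta_i$. Deleting $i$ from the optimizer on $S\cup i$ shows that $\Delta_i\le b_i$. Primes denote the same objects for $M'$.

\emph{Comparing $a_i$ with $b_i$.} Let $Z_{jk}=\sum_i(\delta_i-p)M_{ij}M_{ik}$. Since $M$ has zero diagonal, $Z_{jk}$ is independent of $(\delta_j,\delta_k)$. Also $\E Z_{jk}^2\le t$. Using $0\le a_i\le b_i$, we obtain
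\begin{align}
p(1-p)\sum_i\E(b_i-a_i)^2&\le p(1-p)\sum_i\E(b_i^2-a_i^2)=\E\sum_i(\delta_i-p)\|g_i(S)\|^2\notag\\
&=\E\sum_{j,k\in S}\ip{v_j(S)}{v_k(S)}Z_{jk}\le\sum_{j,k}\E[\delta_j\delta_k]\,\E|Z_{jk}|\le2t^{5/2}.\label{eq:ab}
\end{align}
The same holds for $M'$.

\emph{Comparing $b_i$ with $b_i'$.} Fix $S$, and let $V,V'$ have the two optimal families as rows. The identity matrix is strictly feasible, so SDP duality gives a diagonal $Y$ with $L=Y-M_S\succeq0$, $\tr Y=\phi(M_S)$ and $LV=0$. Thus $Y_{ii}\ge0$ and $Y_{ii}v_i(S)=g_i(S)$. Hence $Y_{ii}=b_i\le s$ for $i\in S$, and $\|L\|\le2s$. Likewise $Y'V'=M'_SV'$ with $Y'_{ii}=b_i'$.

The two objectives differ by at most $hs^2$ at every feasible point. Therefore
\[
\|LV'\|_F^2\le\|L\|\,\ip L{V'V'^\top}=\|L\|\,\big(\phi(M_S)-\ip{M_S}{V'V'^\top}\big)\le4hs^3.
\]
Now $(Y-Y')V'=LV'+(M_S-M'_S)V'$, and the last term has Frobenius norm at most $hs^{3/2}$. It follows that $\sum_{i\in S}(b_i-b_i')^2\le9hs^3$. Taking expectations gives
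\begin{equation}\label{eq:bb}
p\sum_i\E(b_i-b_i')^2\le45ht^3.
\end{equation}

By the Efron--Stein inequality, the variance in the statement is at most
\[
4p(1-p)\sum_i\E(\Delta_i-\Delta_i')^2\le12p(1-p)\sum_i\E\big[(b_i-a_i)^2+(b_i'-a_i')^2+(b_i-b_i')^2\big].
\]
Apply \eqref{eq:ab} and \eqref{eq:bb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
All implied constants are absolute. By Corollary~\ref{cor}, we may assume that $t$ is large. Set
\[
K=\lceil t^{1/10}\rceil,\qquad h=Kt^{-3/4},\qquad M^{(k)}=-A+kh(J-I)\quad(0\le k\le K+1).
\]
Then $h\le t^{-1/2}$ and $(K+1)h\le1$, so these matrices have entries in $[-1,1]$.

\emph{Choosing the shift.} For $0\le k\le K$, let $D_k=\big(\phi(M^{(k+1)}_S)-\phi(M^{(k)}_S)\big)/h$. We have $|D_k|\le|S|^2$. By Lemma~\ref{lem:var}, the standard deviation of $D_k$ is $O(t^{5/4}/h)=O(t^2/K)$. Since $\sum_{k=1}^K\E(D_k-D_{k-1})\le4t^2$, we can fix $k\in[K]$ with
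\[
\E(D_k-D_{k-1})\le4t^2/K.
\]
Let $M=M^{(k)}$, let $v_i(S)$ be optimal for $M_S$, and put $T=\sum_{i\in S}v_i(S)$. Evaluating the objectives $M^{(k\pm1)}_S$ at these vectors gives
\[
D_{k-1}\le\|T\|^2-|S|\le D_k.
\]
With $c=\sqrt{\max(\E D_k,0)}$, we conclude that
\begin{equation}\label{eq:conc}
\E(\|T\|-c)^2\le\E\big|\|T\|^2-c^2\big|\le t+\frac{4t^2}K+\sqrt{\Var D_k}=O(t^2/K).
\end{equation}

\emph{Removing the mean.} Choose a unit vector $v_0(S)$ with $T=\|T\|v_0(S)$, and apply Lemma~\ref{lem:decomp}. All sums below run over $[n]$. Equality of the Gram matrices and \eqref{eq:conc} give
\[
\Big\|\sum_iz_i-\frac cp\,e_0\Big\|^2=p^{-2}\,\E(\|T\|-c)^2=O(n^2/K).
\]
The vector $\bar e=\sum_je_j$ is orthogonal to $e_0$ and has length $\sqrt n$. Hence
\[
\Big|\sum_{i,j}\ip{u_i}{e_j}\Big|=\Big|\sum_i\ip{z_i}{\bar e}-\kappa n\Big|\le O(n^{3/2}K^{-1/2})+\kappa n.
\]
Since $A_{ij}^2\le A_{ij}$, we have $\|\rho J-A\|_F^2\le\rho(1-\rho)n^2$. Applying \eqref{eq:rows} to $N=M+\rho J$ therefore yields
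\[
\sum_{i,j}M_{ij}\ip{u_i}{e_j}\le n^{3/2}\Big(\sqrt{\rho(1-\rho)}+Kh+O(K^{-1/2})\Big)+\kappa n.
\]
Insert this in \eqref{eq:cross} with $\alpha=\kappa\le\sqrt{n/t}$ to obtain
\[
\frac{\E\phi(M_S)}{t^2}-\frac{\phi(M)}{n^2}\le\frac2{\sqrt t}\Big(\sqrt{\rho(1-\rho)}+Kh+O(K^{-1/2})\Big)+\frac2t.
\]
Replacing $M$ by $-A$ changes the left side by at most $2Kh$, because $\E[|S|(|S|-1)]\le t^2$. Both $Kh$ and $(Kt)^{-1/2}$ are $O(t^{-11/20})$. Equation~\eqref{eq:reduce} completes the proof.
\end{proof}

\subsection{Omitted proofs from Section~\ref{sec:tight}}

We use two classical facts about random matrices.
\begin{enumerate}
\item[(F1)] Let $H$ be an $m\times m$ symmetric matrix with zero diagonal. Suppose that the entries of $\sqrt mH$ above the diagonal are independent copies of a fixed bounded variable with mean $0$ and variance $1$. Then $\E\|H\|=O(1)$. For bounded continuous $f$, the entry $f(H)_{11}$ converges in probability to the integral of $f$ against the semicircle law on $[-2,2]$. This follows from convergence of the diagonal resolvent entries; see \cite{BGK}. Diagonal entries of size $m^{-1/2}$ affect neither statement.
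\item[(F2)] Let $Q$ project orthogonally onto a uniformly random subspace of $\mathbb R^n$ of dimension $\lfloor qn\rfloor$, where $0<q<1$. If $m/n\to p\in(0,1)$, the empirical spectral distribution of a fixed $m\times m$ principal submatrix converges weakly in probability to a deterministic law. The right endpoint of its support is
\[
b=p+q-2pq+2\sqrt{pq(1-p)(1-q)}\ \text{ if }p+q\le1,\qquad b=1\ \text{ otherwise}.
\]
See \cite{Wachter}, and \cite[Definition 1.1]{Kunisky} for this parametrization.
\end{enumerate}

The next lemma repairs a matrix whose diagonal is only approximately $1$.

\begin{lemma}\label{lem:repair}
Let $H$ be an $m\times m$ symmetric matrix with zero diagonal, $X\succeq0$, and $\beta\ge0$. Then
\[
\phi(H-\beta(J-I))\ge\ip HX-2\|H\|_F\|X\|\Big(\sum_i(X_{ii}-1)^2\Big)^{1/2}-\beta m\|X\|.
\]
\end{lemma}

\begin{proof}
Let $D$ be diagonal with $D_{ii}=\max(1,X_{ii})^{-1/2}$, and put $X'=DXD$. Raising the diagonal of $X'$ to $1$ makes it feasible and does not change the objective. We have $\|X-X'\|_F\le2\|X\|\|I-D\|_F$ and $0\le1-D_{ii}\le|X_{ii}-1|$. Finally, $\ip{J-I}{X'}\le m\|X\|$.
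\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
(a) Put $\sigma=\sqrt{\rho(1-\rho)}$. The adjacency matrix $A^{(m)}$ of $G(m,\rho)$ satisfies
\[
-A^{(m)}=\sigma\sqrt m\,\big(H-\beta(J-I)\big),\qquad\beta=\rho/(\sigma\sqrt m),
\]
with $H$ as in (F1) and $\|H\|_F=O(\sqrt m)$. Fix $\gamma\in(0,1)$. Choose a bounded continuous $f\ge0$ that vanishes below $2-\gamma$ and has semicircle integral $1$, and let $X=f(H)$. By (F1), symmetry and bounded convergence, $\E\sum_i(X_{ii}-1)^2=o(m)$. Also $\ip HX\ge(2-\gamma)\tr X$. As $\gamma$ is arbitrary, Lemma~\ref{lem:repair} gives
\[
\E\phi(-A^{(m)})\ge(2-o(1))\,\sigma m^{3/2}.
\]
Given $|S|=m$, the sample is distributed as $G(m,\rho)$, and $|S|/t\to1$ in probability. Since $\phi\ge0$, we get $\E\phi(-A_S)\ge(2-o(1))\sigma t^{3/2}$. For the full graph,
\[
\E\phi(-A)\le n\,\E\|A-\rho(J-I)\|+\rho n=O(n^{3/2}).
\]
Since $t/n\to0$, \eqref{eq:reduce} gives the lower bound. The upper bound follows from Theorem~\ref{thm:dense}, because the density of $G$ converges to $\rho$ in probability.

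(b) Choose $q$ with $q/(1-q)=r^2$, and take $Q$ as in (F2), independent of $S$. Set $w_{ij}=-Q_{ij}$ for $i\ne j$, so that $M=-A=Q-\diag(Q)$. Limits below are in probability.

If a random symmetric $m\times m$ matrix $X$ has an orthogonally invariant law and $\|X\|\le C$, then
\begin{equation}\label{eq:sphere}
\E\sum_i(X_{ii}-\tr X/m)^2\le2C^2.
\end{equation}
Indeed, given the spectrum, $X_{ii}$ is a quadratic form in a uniform unit vector. Its mean is $\tr X/m$ and its variance is at most $2\tr(X^2)/(m(m+2))$.

In particular, $\E\sum_i(Q_{ii}-q)^2=O(1)$. Since $\|M_i\|^2=Q_{ii}-Q_{ii}^2$, we have $4R/n\to\sqrt{q(1-q)}$. Since $Q\preceq I$, we have $\phi(M)\le n-\tr Q$. Lemma~\ref{lem:repair} with $H=M$, $X=Q/q$ and $\beta=0$ gives an asymptotically matching lower bound. Thus $4\Gamma/n\to1-q$ and $R/\Gamma\to r$.

Fix $\gamma>0$. Choose a bounded continuous $f\ge0$ that vanishes below $b-\gamma$ and has integral $1$ against the law in (F2), and let $X=f(Q_S)$. Given $S$, the law of $X$ is orthogonally invariant. By (F2) and \eqref{eq:sphere}, $\sum_{i\in S}(X_{ii}-1)^2=o(n)$. Therefore
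\[
\ip{M_S}X=\ip{Q_S}X-\sum_{i\in S}Q_{ii}X_{ii}\ge(b-\gamma-q-o(1))\,pn.
\]
As $\|M_S\|_F\le\sqrt n$ and $\gamma$ is arbitrary, Lemma~\ref{lem:repair} shows that $\phi(M_S)\ge(b-q-o(1))pn$ with probability $1-o(1)$ over $(Q,S)$. By Markov's inequality and $\phi\ge0$, we can fix a sequence of projections for which the limits of $R/n$ and $\Gamma/n$ hold and $\E_S\phi(M_S)\ge(b-q-o(1))pn$. Along this sequence,
\[
\liminf 4nB_{pn}(G)\ge\frac{b-q}p-(1-q)=
\begin{cases}\kappa^2(1-q)&\text{if }p+q\ge1,\\ 2\kappa\sqrt{q(1-q)}-q&\text{if }p+q<1.\end{cases}
\]
The condition $p+q\ge1$ is equivalent to $r\ge\kappa$. The right side is therefore the limit of $4/n$ times the upper bound in \eqref{eq:main}, and it is positive.
\end{proof}

\subsection{Omitted proofs from Section~\ref{sec:gw}}

\begin{proof}[Proof of Lemma~\ref{lem:impossible}]
Start with the complete six-partite graph with parts $P_1,\dots,P_6$ of size $m$, and add three vertices $a,b,c$. In the first graph, join $a$ to $P_1\cup P_2\cup P_3$ and $b$ to $P_4\cup P_5\cup P_6$. In the second, join $a$, $b$, $c$ to $P_1\cup P_2$, $P_3\cup P_4$, $P_5\cup P_6$, respectively. The samples coincide whenever $S$ misses $a,b,c$.

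For unit vectors $v_i$, put $T_k=\sum_{i\in P_k}v_i$. The six-partite graph contributes
\[
\frac{15m^2}2-\frac14\Big\|\sum_kT_k\Big\|^2+\frac14\sum_k\|T_k\|^2\le9m^2
\]
to the objective, and the added edges contribute at most $6m$. Both bounds are attained exactly when $\sum_kT_k=0$ and every added edge has antipodal endpoints. This is possible in both graphs, so it characterizes their optima.

In the first graph, the two triples of parts receive opposite vectors, and rounding cuts $9m^2+6m$ edges. In the second, the three pairs of parts receive vectors at mutual angles $2\pi/3$. The expected cut weight is then $\frac23\cdot12m^2+6m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gw}]
Let $X^*$ maximize $f_G$. The regularization term lies in $[0,\lambda W/2]$, and $W/2\le\sdp(G)$. Hence the unregularized objective at $X^*$ is at least $(1-\lambda)\sdp(G)$, which gives the approximation ratio.

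Define $M_{ij}=-A_{ij}(1+2\lambda X^*_{ij})$, so that $\sum_i\|M_i\|\le8R$. For feasible $X$,
\begin{equation}\label{eq:taylor}
f_G(X)-f_G(X^*)=\frac14\ip M{X-X^*}-\frac\lambda2\sum_{ij\in E}w_{ij}(X_{ij}-X_{ij}^*)^2.
\end{equation}
By first-order optimality the linear term is nonpositive, so $\ip M{X^*}=\phi(M)$.

Let $\hat X$ maximize $f_{G[S]}$, let $E_S$ be the edge set of $G[S]$, and put $Z=\sum_{ij\in E_S}w_{ij}(\hat X_{ij}-X^*_{ij})^2$. Expanding $f_{G[S]}$ as in \eqref{eq:taylor}, first around its maximizer $\hat X$ and then around $X^*_S$, gives
\[
\frac\lambda2Z\le f_{G[S]}(\hat X)-f_{G[S]}(X_S^*)\le\frac14\big(\phi(M_S)-\ip{M_S}{X_S^*}\big)-\frac\lambda2Z.
\]
Take expectations and use \eqref{eq:matrix} with $\alpha=\kappa$:
\[
\lambda\,\E Z\le\tfrac14\big(\E\phi(M_S)-p^2\phi(M)\big)\le4p^2\kappa R.
\]

For $\theta,\theta'\in[0,\pi]$ we have $|\cos\theta-\cos\theta'|\ge2\sin^2((\theta-\theta')/2)\ge2(\theta-\theta')^2/\pi^2$. Thus $|\arccos x-\arccos y|/\pi\le\sqrt{|x-y|/2}$. Averaged over $S$, rounding $X^*_S$ gives weight $p^2\gw_\lambda(G)$. By H\"older's inequality,
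\begin{align*}
\big|\E[\gw_\lambda(G[S])]-p^2\gw_\lambda(G)\big|
&\le2^{-1/2}\,\E\sum_{ij\in E_S}w_{ij}|\hat X_{ij}-X^*_{ij}|^{1/2}\\
&\le2^{-1/2}(p^2W)^{3/4}(\E Z)^{1/4}\le p^2W^{3/4}(\kappa R/\lambda)^{1/4}.
\end{align*}
Dividing by $t^2$ gives the stated bound. For weights in $[0,1]$, use $W\le n^2/2$ and $\kappa R\le n^2/(4\sqrt t)$.
\end{proof}

\end{document}
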